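# THE LINEAR MODEL FOR SIMPLE LEARNING WITHOUT INITIAL PROBABILITIES: A SHARP EXISTENCE AND UNIQUENESS THEOREM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

In a simple learning experiment a subject meets the same situation again and again. On each trial he makes one of $r$ responses, after which one response, or none, is reinforced. The linear model supposes that a reinforcement moves the response probabilities a fixed fraction $\theta$ of the way toward certainty of the reinforced response. The fundamental theorem of Estes and Suppes ([5], Theorem 4.7) states that $\theta$, the schedule of reinforcement, and the initial response probabilities determine exactly one model. We ask when the initial probabilities can be deleted from this list. That is, we let the trials extend indefinitely into the past and ask whether exactly one model remains.

The classical answers require the schedule to depend continuously on the past ([4], [12], [15], [16]). Johansson and Öberg [10] showed that square-summable variations suffice, and Berger, Conache, Johansson and Öberg [2] obtained a unique stationary law for logarithmic variations $c/\sqrt m$ with $c<2$. The schedules of [5], however, may be discontinuous and may change from trial to trial. The closest results for discontinuous rules are those of Gallo and Paccaut [8] and Ferreira, Gallo and Paccaut [7], who treat rules that do not change with time. Their general criteria involve a pressure or an unknown measure. Their growth criteria count strings of past events, and these counts are far too large for a slow learner, since exponentially many strings lead to almost the same response probability.

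We allow the schedule to change with time, and to depend on the whole past in an arbitrary way whenever a response probability is near an exceptional set. This set may itself move from trial to trial. Suppose each response receives at least a share $\delta$ of the probability of reinforcement, and put

$$d=\min\left\{1,\ \frac{h(\delta)}{-\log(1-\theta)}\right\},\qquad h(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta).$$

Our main result (Theorem 5.4) is that **if the exceptional sets have dimension less than $d$, there is exactly one model, and the models of Estes and Suppes converge to it in total variation, whatever their initial probabilities.** This holds for every rational $\theta$, and for all $\theta$ outside a set of Hausdorff dimension zero. At dimension $d$ both existence and uniqueness can fail (Theorem 5.6). For slow learners $d=1$, so the exceptional sets may have any dimension short of that of the whole interval.

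In Section 6 we show that mere continuity of the schedule is insufficient for every $\theta$. Karlin [12] asserted that it is sufficient. Stenflo's counterexample [20] uses non-overlapping learning operators, and so leaves out the slow learner.

We rely on Shmerkin's theorem on $L^q$ dimensions [19]. The idea of applying it to an approximation by independent blocks is due to Jordan and Rapaport [11], who used it for stationary ergodic sequences. Here we need bounds on each individual trial, for a non-stationary process, before any model is known to exist.

## 2. Primitive and Defined Notions.

Fix $r\ge2$ and $\theta\in(0,1)$, and put $\lambda=1-\theta$ and $\chi=\log(1/\lambda)$. The outcome of a trial belongs to
$$Z=\{\langle j,k\rangle:1\le j\le r,\ 0\le k\le r\},$$
where $j$ is the response and $k$ the reinforcing event. The trial is *reinforced* if $k\ne0$. The sample space is $Z^{\mathbb Z}$, and $A_{j,n}$, $E_{k,n}$ are the events that $j$, respectively $k$, occurs on trial $n$.

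For a probability vector $p$ let $L_0p=p$ and, for $k\geq1$, $L_kp=\lambda p+\theta\mathbf 1_k$, where $\mathbf 1_k$ is the $k$th unit vector. A *state* $\sigma$ consists of a left-infinite sequence of outcomes and a probability vector $p(\sigma)$. For a finite string $w$ of outcomes, the state $\sigma w$ is obtained by appending $w$ and applying the corresponding operators $L_k$ in turn.

**Definition 2.1.** *A schedule is a family of probability distributions $\gamma_n(\cdot\mid\sigma,j)$ on $\{0,\dots,r\}$, $n\in\mathbb Z$, which are Borel functions of $\sigma$. Its transition probabilities are*
$$g_n(j,k\mid\sigma)=p_j(\sigma)\,\gamma_n(k\mid\sigma,j).$$

If the experiment starts on trial $t$ in state $\sigma$, these determine a measure $P_{t,\sigma}$ on the trials $n\ge t$. This is the measure of Theorem 4.7 of [5], with initial probabilities $p(\sigma)$.

For probability vectors $a,b$ put $\rho(a,b)=\sum_i(\sqrt{a_i}-\sqrt{b_i})^2$, so that $\rho\le\|a-b\|_1\le2\sqrt\rho$. We write $H$ for entropy and $D(\cdot\|\cdot)$ for relative entropy.

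**Definition 2.2.** *The parameter $\theta$ is separated if there is an $R$ such that, for infinitely many $n$, every non-zero polynomial of degree less than $n$ with coefficients in $\{-1,0,1\}$ has modulus at least $\lambda^{Rn}$ at $\lambda$.*

Every $\theta\ge1/2$ and every rational $\theta$ is separated. By a theorem of Hochman, the non-separated values form a set of Hausdorff dimension zero (see [19], Section 1.2).

## 3. Axioms.

**Definition 3.1.** *Let $P$ be a probability measure on $Z^{\mathbb Z}$. Let $p_n$ be the vector of conditional probabilities of the $A_{j,n}$ given all earlier trials, and let $\sigma_n$ be the state formed by these trials and $p_n$. Then $P$ is a linear model for $\gamma$ if for every $n$, almost surely:*

**Axiom 1.** $p_{n+1}=L_kp_n$ *on* $E_{k,n}$.

**Axiom 2.** *Given all earlier trials, the outcome of trial $n$ has distribution $g_n(\cdot\mid\sigma_n)$.*

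Axiom 1 combines the three learning axioms of [5]. Stationarity is not required.

**Definition 3.2.** *Let $0<\delta\le1/r$ and $0\le\alpha\le1$. A schedule is of type $(\delta,\alpha)$ on a set of trials if there are $\kappa>0$, numbers $a_m\geq0$ and $N_m\geq1$, and sets $B_{m,n}$, with*
$$\sum_{m\geq1} a_m<\infty,\qquad \limsup_{m\to\infty}\frac{\log N_m}{m\chi}\le\alpha,$$
*such that on each of these trials $n$, for all $\sigma,\sigma',j,m$:*

(i) *for $k\ge1$ we have $\gamma_n(k\mid\sigma,j)\ge\kappa$, and under $g_n(\cdot\mid\sigma)$ the event $k$ has probability at least $\delta$ given that the trial is reinforced;*

(ii) *$B_{m,n}$ is a union of at most $N_m$ intervals of length $\lambda^m$;*

(iii) *if $w$ contains at least $m$ reinforced trials and no coordinate of $p(\sigma w)$ lies in $B_{m,n}$, then*
$$\rho\big(\gamma_n(\cdot\mid\sigma w,j),\ \gamma_n(\cdot\mid\sigma'w,j)\big)\le a_m.$$

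The last $m$ reinforcements fix the response probabilities to within $\lambda^m$, and $B_{m,n}$ is the exceptional set seen at that resolution. When these sets are empty, (iii) is the square-summability condition of [10]; we do not treat the borderline case of [2]. When $\alpha=1$ the sets may cover $[0,1]$, and only (i) remains.

## 4. Independent Blocks of Reinforcing Events.

In this section and the lemmas of the next, $\theta$ is separated and $\alpha<\alpha'<d$. A set is *$m$-thin* if it can be covered by at most $\lambda^{-\alpha'm}$ intervals of length $\lambda^m$. A random word in the letters $1,\dots,r$ is *$\delta$-random* if, in every position, each letter has probability at least $\delta$ given the preceding letters. For a word $u=k_1\dots k_m$ put
$$S_j(u)=\theta\sum_{i:\,k_i=j}\lambda^{m-i}.$$
After these reinforcements the probability of response $j$ is within $\lambda^m$ of $S_j(u)$.

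We use three published results.

(A) *If $F_k$ is a subadditive sequence of continuous functions over a continuous map of a compact metric space, then $\lim k^{-1}\max F_k$ is the supremum, over ergodic invariant measures, of $\lim k^{-1}\int F_k$* [18].

(B) *Every invertible ergodic transformation of a standard probability space is isomorphic to a uniquely ergodic homeomorphism of a compact metric space* (Jewett and Krieger [14]).

(C) *Let $T$ be such a homeomorphism of $\Omega$, and let $\Phi$ map $\Omega$ continuously to the strictly positive distributions on a finite set of at least two reals. Let $0<\zeta<1$. Suppose that for some $R$ and infinitely many $k$, the sums $\sum_{i<k}\zeta^ix_i$ formed from different strings in this set differ by at least $\zeta^{Rk}$. Let $\mu_\omega$ be the law of $\sum_{i\geq0}\zeta^ix_i$, where the $x_i$ are independent with laws $\Phi(T^i\omega)$. Then for $q>1$, uniformly in $\omega$,*
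$$\lim_{n\to\infty}\frac{\log\sum_I\mu_\omega(I)^q}{(q-1)\log2^{-n}}=\min\left\{1,\frac{\int\log\|\Phi\|_q^q}{(q-1)\log\zeta}\right\},$$
*where $I$ runs over the dyadic intervals of length $2^{-n}$* (a case of [19], Theorem 1.11).

The point of the following lemma is that the blocks may have arbitrary different laws, and that $c$ does not depend on their length.

**Lemma 4.1.** *There are $c>0$ and constants $C_N$ with the following property. If $u$ consists of $k$ independent $\delta$-random words of length $N$, if $kN\le m<(k+1)N$, and if $B$ is $m$-thin, then*
$$\Pr\big(\operatorname{dist}(S_j(u),B)\le\lambda^{kN}\text{ for some }j\big)\le C_Ne^{-ckN}.$$

Proof: It suffices to treat one $j$. Replace each letter by the indicator that it equals $j$, and write $S$ for $S_j$. The law of a block then lies in the compact convex set $Y$ of laws on $\{0,1\}^N$ whose successive conditional probabilities belong to $[\delta,1-\delta]$. Choose $q>1$ so near 1 that
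$$d_q=\min\left\{1,\frac{-\log(\delta^q+(1-\delta)^q)}{(q-1)\chi}\right\}>\alpha'.$$
Every $\nu\in Y$ satisfies $\|\nu\|_q^q\le(\delta^q+(1-\delta)^q)^N$.

For $y\in Y^{\mathbb Z}$ let $\mu_{y,k}$ be the law of $\sum_{0\le i<k}\lambda^{iN}S(u_i)$, the $u_i$ being independent with laws $y_i$. Put
$$F_k(y)=\log\sum_J\mu_{y,k}(J)^q,$$
where $J$ runs over the grid of mesh $\lambda^{kN}$. This is continuous in $y$.

Let $T$ be the shift. Then $\mu_{y,k+l}=\sum_x\mu_{y,k}\{x\}\mu^x$, where $\mu^x$ is $\mu_{T^ky,l}$ scaled by $\lambda^{kN}$ and translated by $x$. A cell $I$ of mesh $\lambda^{(k+l)N}$ receives mass from atoms $x$ in at most three cells $J$. By Hölder's inequality,
$$\mu_{y,k+l}(I)^q\le3^{q-1}\sum_J\mu_{y,k}(J)^{q-1}\sum_{x\in J}\mu_{y,k}\{x\}\mu^x(I)^q.$$
Also $\sum_I\mu^x(I)^q\le2^q\exp F_l(T^ky)$. Hence, as in [19], $F_k+q\log6$ is subadditive.

Take an ergodic measure on $Y^{\mathbb Z}$ and represent it by (B). The coordinate $y_0$ becomes a measurable map $\Phi_0:\Omega\to Y$. Since $Y$ is compact and convex and all weights are at least $\delta^N$, there is for each $\varepsilon>0$ a continuous $\Phi:\Omega\to Y$ with
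$$\int\max_u|\log\Phi(u)-\log\Phi_0(u)|\le\varepsilon.$$
Replacing $\Phi_0$ by $\Phi$ changes $\int F_k$ by at most $qk\varepsilon$. Because $\theta$ is separated, (C) applies to $\Phi$ with $\zeta=\lambda^N$. Truncating the series and passing to a comparable grid affect $\sum\mu(I)^q$ only by bounded factors. Letting $\varepsilon\to0$, and then using (A), we obtain
$$\lim_{k\to\infty} k^{-1}\max_yF_k(y)\le-(q-1)\chi Nd_q.$$

The $\lambda^{kN}$-neighborhood of $B$ meets at most $4\lambda^{-\alpha'm}$ cells. By Hölder's inequality its measure is at most $(4\lambda^{-\alpha'm})^{1-1/q}e^{F_k/q}$. The lemma follows with $c=\frac12(1-1/q)\chi(d_q-\alpha')$. Q.E.D.

## 5. General Theorems.

For the first two lemmas let $\gamma$ be of type $(\delta,\alpha)$ on all trials. All estimates are uniform in $t$, in $\sigma$, and over schedules with the same $\delta,\kappa,(a_m),(N_m)$.

Consider the process $P_{t,\sigma}$. Let $T_0=t$, and let $T_i$ be the trial following the $i$th reinforced trial. Given the past, $T_{i+1}-T_i$ is dominated by a geometric variable of mean $1/\kappa$. Let $W(i,l)$ be the word of reinforcing events on the reinforced trials numbered $i+1,\dots,i+l$. It is $\delta$-random given the trials before $T_i$.

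With $w_n$ the string of outcomes on trials $t,\dots,n-1$, we measure the influence of the initial state by
$$v_n=\sup_{\sigma'}\rho\big(g_n(\cdot\mid\sigma w_n),g_n(\cdot\mid\sigma'w_n)\big),\qquad V_i=\sum_{T_i\le n<T_{i+1}}v_n.$$
For $1\le m\le i$, let $G(i,m)$ be the event that on some trial $n\in[T_i,T_{i+1})$ a response probability lies in $B_{m,n}$. Outside this event $v_n\le4\lambda^m+2a_m$ on those trials, and always $v_n\le2$. By Schwarz's inequality,

$$EV_i\le C\big(\lambda^m+a_m+\Pr(G(i,m))^{1/2}\big).\tag{1}$$

For large $m$ the set $B^*(m,s)=\bigcup_{s\le n<s+m^2}B_{m,n}$ is $m$-thin. The probability that $T_{i+m+1}-T_i>m^2$ is at most $b_m=(m+1)(1-\kappa)^{m-1}$. Hence

$$\Pr(G(i+m,m))\le b_m+\Pr\big(\operatorname{dist}(S_j(W(i,m)),B^*(m,T_i))\le\lambda^m\text{ for some }j\big).\tag{2}$$

We first show that the influence is small on the average, and then use this to show that it is summable.

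**Lemma 5.1.** $N^{-1}\sum_{i<N}EV_i\to0$ *uniformly as* $N\to\infty$.

Proof: We use an entropy decrement argument of a familiar kind. Given $\varepsilon>0$, take an integer $s\ge(\log r)/\varepsilon$ and integers $l_0<\dots<l_s$, each dividing the next, with $C_{l_a}\le\exp(cl_{a+1}/2)$. Take $l_0$ so large that for $l\ge l_0$ the sets $B^*(l,\cdot)$ are $l$-thin and
$$\lambda^l,\quad a_l,\quad b_l,\quad (1+\log(l/\kappa))/l$$
are all at most $\varepsilon$. For $N\ge l_s(\log r)/\varepsilon$ put
$$f(l)=\frac1{Nl}\sum_{i<N}H(W(i,l)\mid T_i).$$
Since $0\le f\le\log r$, there are consecutive terms $l=l_a$ and $m=l_{a+1}=kl$ with $f(l)-f(m)\le\varepsilon$.

Fix $i$ and let $\tau=(T_{i+bl})_{0\le b<k}$. Let $Q_\tau$ be the product over $b$ of the laws of $W(i+bl,l)$ given $T_{i+bl}$ alone. Each factor is $\delta$-random. The expected relative entropy of the law of $W(i,m)$ given $\tau$, with respect to $Q_\tau$, is
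$$I_i=\sum_{b<k}H(W(i+bl,l)\mid T_{i+bl})-H(W(i,m)\mid\tau).$$
A positive integer variable of mean at most $l/\kappa$ has entropy at most $1+\log(l/\kappa)$. Thus $H(\tau\mid T_i)\le\varepsilon m$, and
$$H(W(i,m)\mid\tau)\ge H(W(i,m)\mid T_i)-\varepsilon m.$$
Averaging over $i$ gives
$$\frac1N\sum_{i<N}I_i\le m\Big(f(l)+\frac mN\log r-f(m)+\varepsilon\Big)\le3\varepsilon m.$$

By Lemma 4.1, the event on the right of (2) has $Q_\tau$-probability at most $e^{-cm/2}$. Apply, given $\tau$, the inequality $\mu(F)\log(1/\nu(F))\le D(\mu\|\nu)+\log2$. It follows that
$$\frac1N\sum_{i<N}\Pr(G(i+m,m))\le\varepsilon+8\varepsilon/c.$$
The terms $EV_i$ with $i<m$ total at most $2m/\kappa$. By (1) and concavity, $N^{-1}\sum_{i<N}EV_i=O(\sqrt\varepsilon)$. Q.E.D.

**Lemma 5.2.** *There are numbers $R_m\to0$ such that, uniformly, $\sum_{i\ge m}EV_i\le R_m$.*

Proof: By (1) it suffices to show that $\Pr(G(m,m))$ decreases exponentially. Put $\varepsilon=c/4$.

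Let $\mu_{s,\sigma}$ be the law of $W(0,N)$ under $P_{s,\sigma}$. Let $\nu_s$ be its law when the process starts on trial $s$ in one fixed state and uses the transition probabilities $(1-\eta)g_n+\eta/|Z|$. Both laws are $\delta$-random. For distributions $g,g'$ on $Z$, the chi-square bound gives
$$D\big(g\,\|\,(1-\eta)g'+\eta/|Z|\big)\le8|Z|\big(\rho(g,g')/\eta+\eta\big).$$
Apply the chain rule up to the $N$th reinforced trial and then discard everything but $W(0,N)$. This yields
$$D(\mu_{s,\sigma}\|\nu_s)\le8|Z|\Big(\eta^{-1}\sum_{i<N}EV_i+\eta N/\kappa\Big).$$
By Lemma 5.1 we may fix $\eta$, and then $N$, so that this is at most $\varepsilon N$ for all $s,\sigma$, and so that $2eN/\kappa\le e^{\varepsilon N}$.

Write $m=m'+kN$ with $0\le m'<N$, and condition on the trials before $T_{m'}$. It is enough to bound, for any starting trial and state and any fixed $m$-thin $B$, the probability of the event $F$ that $\operatorname{dist}(S_j(W(0,kN)),B)\le\lambda^{kN}$ for some $j$.

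Put $u_b=W(bN,N)$ and $\tau_b=T_{bN}$, let $\sigma^b$ be the state on trial $\tau_b$, and let
$$\Lambda=\prod_{b<k}\frac{\mu_{\tau_b,\sigma^b}(u_b)}{\nu_{\tau_b}(u_b)}.$$
The logarithm of each factor is bounded in modulus by $N\log(1/\delta)$ and has conditional mean at most $\varepsilon N$. By Azuma's inequality, $\Pr(\Lambda>e^{2\varepsilon kN})$ is exponentially small in $k$. So is $\Pr(\tau_k-\tau_0>2kN/\kappa)$. Outside the latter event, $(\tau_1,\dots,\tau_k)$ has at most $(2eN/\kappa)^k\le e^{\varepsilon kN}$ possible values.

Fix one such value $(s_b)$, with $s_0=\tau_0$. Define a process $Q$ block by block: draw $u_b$ from $\nu_{s_b}$ independently of the past, and then draw the outcomes of the block from their true conditional law given the past and $u_b$. On the event $\tau=s$, the true law has density $\Lambda$ with respect to $Q$. By Lemma 4.1,
$$\Pr(F,\ \tau=s,\ \Lambda\le e^{2\varepsilon kN})\le e^{2\varepsilon kN}Q(F)\le C_Ne^{-2\varepsilon kN}.$$
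Summation over $s$ completes the proof. Q.E.D.

The next lemma is a standard kind of Hellinger estimate (cf. [9], Chapter V). The use of such sums in uniqueness problems comes from [10].

**Lemma 5.3.** *Let $P,Q$ be laws of one-sided sequences of outcomes, specified by transition probabilities. Let $\Sigma$ be the sum along a path of the values of $\rho$ between their transition probabilities. Then $\sup_F|P(F)-Q(F)|\le3(E_P\Sigma)^{1/3}$.*

Proof: For $0<b<1$, let $Q'$ use the transitions of $Q$ while the partial sum, including the current trial, is at most $b$, and those of $P$ afterwards. Along each path the one-step affinities $1-\rho/2$ of $P$ and $Q'$ have product at least $1-b/2$. By induction on the number of trials, the affinity of their finite-dimensional laws is at least the smallest such product. Hence $|P(F)-Q'(F)|\le\sqrt b$ for all $F$.

Since $Q$ and $Q'$ agree on $\{\Sigma\le b\}$,
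$$|Q(F)-Q'(F)|\le Q'(\Sigma>b)\le\sqrt b+E_P\Sigma/b.$$
We may assume $E_P\Sigma<1$, and we let $b$ tend to $(E_P\Sigma)^{2/3}$. Q.E.D.

We can now prove the main theorem.

**Theorem 5.4.** *Let $\theta$ be separated and $\alpha<d$. Let $\gamma$ be of type $(\delta,\alpha)$ on all trials up to some trial $n_0$, and arbitrary afterwards. Then there is exactly one linear model $P$ for $\gamma$.*

*If $\gamma$ is of this type on all trials, then moreover*
$$\lim_{l\to\infty}\ \sup_{t,\sigma}\ \sup_F|P_{t,\sigma}(F)-P(F)|=0,$$
*where $F$ ranges over all events determined by the trials $n\ge t+l$.*

Proof: By the construction of $P_{t,\sigma}$, a model on the trials up to $n_0$ has exactly one continuation under any schedule. We may therefore replace $\gamma_n$ by $\gamma_{n_0}$ for $n>n_0$, and assume the hypothesis on all trials.

*Loss of the initial state.* Fix $m,t,\sigma,\sigma'$, and put $t'=t+r+m$. From $\sigma$, consider the string $v$ in which the events $1,\dots,r$ occur in turn, each after a most probable response. Define $v'$ likewise from $\sigma'$. Each string has probability at least $(\kappa/r)^r$, and after it every response probability is at least $\theta\lambda^{r-1}$.

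Alter the schedule on trials $t+r,\dots,t'-1$ by making the reinforcing event uniform on $1,\dots,r$. This preserves Definition 3.2 with the same constants. Apply Lemma 5.2 to the altered schedule, started on trial $t+r$ in state $\sigma v$. There is then a string $w$ of $m$ reinforced trials given which $\sum_{n\ge t'}v_n$ has expectation at most $R_m$. From trial $t'$ on the schedule is unaltered, so by Lemma 5.3,
$$\sup_F|P_{t',\sigma vw}(F)-P_{t',\sigma'v'w}(F)|\le3R_m^{1/3}.$$
Under the original schedule, $vw$ from $\sigma$ and $v'w$ from $\sigma'$ both have probability at least
$$c_m=(\kappa/r)^r(\kappa\theta\lambda^{r+m})^m.$$

Let $F$ depend on the trials from $n$ on, and let $O_t$ be the oscillation of $\sigma\mapsto P_{t,\sigma}(F)$. For $t'\le n$ we have shown that $O_t\le3c_mR_m^{1/3}+(1-c_m)O_{t'}$. Consequently
$$O_t\le3R_m^{1/3}+(1-c_m)^{\lfloor(n-t)/(r+m)\rfloor}.$$
Since $m$ is arbitrary, $O_t\to0$ uniformly as $n-t\to\infty$.

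For $s<t$, $P_{s,\sigma}(F)$ is an average of values $P_{t,\sigma'}(F)$. Hence, as $t\to-\infty$, the laws of the trials from $n$ on converge in total variation. The limits are consistent and define a measure $P$ with the asserted convergence property.

*Uniqueness.* In any linear model the conditional law of the trials from $t$ on, given the earlier ones, is $P_{t,\sigma_t}$. The model therefore gives $F$ a probability within $O_t$ of $P(F)$, and so equals $P$.

*Existence.* As $g_n$ may be discontinuous, we must check that $P$ satisfies the axioms. Under $P$, any $l$ given consecutive trials are all unreinforced with probability at most $(1-\kappa)^l$. So almost surely infinitely many reinforcing events $k_0,k_1,\dots\neq0$, counted backwards, precede trial $n$. Let $\sigma_n$ consist of the past and the vector $\theta\sum_i\lambda^i\mathbf 1_{k_i}$.

Let $w$ be the string on trials $n-l,\dots,n-1$, and put
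$$\omega_l(w)=\sup_{\sigma,\sigma'}\|g_n(\cdot\mid\sigma w)-g_n(\cdot\mid\sigma'w)\|_1.$$
Under $P_{n-l,\sigma}$ we have $\omega_l\le4\sqrt{v_n}$ and, for every $m$,
$$Ev_n\le R_m+2\Pr(T_m>n)\le R_m+2m/(\kappa l).$$
Thus $E\omega_l\le\varepsilon_l$, where $\varepsilon_l\to0$. The same bound holds under $P_{t,\sigma}$ for $t\le n-l$, and hence under $P$.

Fix a state $\sigma^*$, an outcome $z$, and a cylinder set $C$ determined by trials before $n$. For all sufficiently early $t$, the $P_{t,\sigma}$-probability that $C$ occurs and trial $n$ has outcome $z$ is within $\varepsilon_l$ of $E[1_C\,g_n(z\mid\sigma^*w)]$. Both quantities involve finitely many trials, so the same is true under $P$. Since $\sigma_n=\sigma_{n-l}w$, replacing $\sigma^*w$ by $\sigma_n$ costs at most another $\varepsilon_l$.

Letting $l\to\infty$, we find that trial $n$ has conditional law $g_n(\cdot\mid\sigma_n)$. In particular $p_n=p(\sigma_n)$, and both axioms hold. Q.E.D.

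For a function $\varphi$ on $[0,1]$, let $\operatorname{osc}(\varphi;x,y)$ be its oscillation on the points within distance $y$ of $x$.

**Corollary 5.5.** *Let $\theta$ be separated, and let $\gamma_n(k\mid\sigma,j)=\varphi_{njk}(p_1(\sigma))$ satisfy (i) of Definition 3.2. Suppose that for some $C$ and some $s>1-d$,*
$$\int_0^1\operatorname{osc}(\varphi_{njk};x,y)\,dx\le Cy^s\qquad\text{for all }n,j,k\text{ and }y>0.$$
*Then both conclusions of Theorem 5.4 hold.*

Proof: We may assume $s\le1$. Take $\varepsilon>0$ with $1-s+\varepsilon<d$. Let $B_{m,n}$ be the union of the cells of mesh $\lambda^m$ that contain a point $x$ with $\operatorname{osc}(\varphi_{njk};x,\lambda^m)>\lambda^{\varepsilon m}$ for some $j,k$. Throughout such a cell the oscillation at radius $2\lambda^m$ exceeds $\lambda^{\varepsilon m}$, so there are $O(\lambda^{-(1-s+\varepsilon)m})$ of them. Condition (iii) holds with $a_m=(r+1)\lambda^{\varepsilon m}$. Q.E.D.

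The bound $d$ is exact. In the non-existence example we use the known device of a rule that defeats its own long-run behavior (cf. [2], Section 1.2).

**Theorem 5.6.** *For every $r$, $\theta$ and $\delta$ there is a schedule of type $(\delta,d)$ on all trials with two linear models, and another with none. Neither schedule depends on $n$.*

Proof: Let $\nu$ be the law of $\theta\sum_{i\ge0}\lambda^i\omega_i$, where the $\omega_i$ are independent indicators of mean $\delta$. Let $K$ be the compact set of values of this sum for sequences satisfying
$$\sum_{i<m}\omega_i\le\delta m+Cm^{2/3}\qquad\text{for all }m.$$
By Hoeffding's inequality, $\nu(K)>0$ if $C$ is large. There are at most $e^{mh(\delta)+o(m)}$ admissible initial words of length $m$, so $K$ has upper box dimension at most $d$.

On a reinforced trial let event 1 have probability $\delta$, and let the other events be equally likely. Let $I$ be the property that the past contains infinitely many unreinforced trials. The first schedule withholds reinforcement with probability $1/2$ when $p_1\in K$ and $I$ holds. The second does so when $p_1\in K$ and $I$ fails. Otherwise both always reinforce. Both are of type $(\delta,d)$, with $a_m=0$ and $B_{m,n}$ covering the $\lambda^m$-neighborhood of $K$.

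One model for the first schedule reinforces every trial independently. For another, consider the Markov chain of response probabilities that pauses with probability $1/2$ whenever $p_1\in K$. It has a stationary law, obtained by weighting the stationary law without pauses by $1+1_K(p_1)$. By Poincaré's recurrence theorem, $I$ has positive probability. Since $I$ is determined by the past of every trial, conditioning on it gives a second model.

Suppose $P$ were a model for the second schedule. On $I$ every trial is almost surely reinforced, so $P(I)=0$. Hence the probability of an unreinforced trial at or before $t$ tends to 0 as $t\to-\infty$. Filling in the unreinforced trials by independent draws produces an independent, identically distributed sequence of reinforcing events. Therefore $P(p_1(\sigma_t)\in K)\to\nu(K)$, and $P(E_{0,t})\to\nu(K)/2>0$. This is a contradiction. Q.E.D.

Some hypothesis on $\theta$ is needed in Theorem 5.4. Take $r=2$, $\delta=1/2$ and $\lambda=(\sqrt5-1)/2$. Then $d=1$, but $\nu$ is exact dimensional with dimension less than 1 ([1], [6]). By Egorov's theorem it charges a compact set of upper box dimension less than 1, and the preceding examples apply. We do not settle the non-separated values in general. The recent formula for the Hausdorff dimension of self-similar measures ([13], [17]) does not by itself give the uniform rate in Lemma 4.1.

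To see the experimental meaning of these results, note that $d=1$ whenever $\theta\le1-\delta^\delta(1-\delta)^{1-\delta}$. For $\delta=0.1$ this includes all $\theta\le0.277$, and any $s>0$ then suffices in Corollary 5.5. If the schedule does not depend on $n$, the unique model is stationary, and the mean learning curves have asymptotes independent of the initial probabilities.

## 6. The Continuous Case.

Now let $r=2$ and let $\theta$ be arbitrary. Suppose every trial is reinforced, and event 1 has probability $\varphi(x)$ when response 1 has probability $x$. Then
$$x_{n+1}=\lambda x_n+\theta\omega_{n+1},\qquad\Pr(\omega_{n+1}=1\mid\text{past})=\varphi(x_n),$$
and each stationary distribution of this chain gives a linear model. Put $\beta=1/\lambda$ and $e(s)=e^{2\pi is}$, let $\|s\|$ be the distance from $s$ to the integers, and define
$$U_sF(x)=(1-\varphi(x))F(\lambda x)+\varphi(x)e(s)F(\lambda x+\theta),\qquad U=U_0.$$
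If $\varphi:[0,1]\to(0,1)$ is Lipschitz, there is one stationary distribution, and for continuous $F$ the functions $U^nF$ converge uniformly to the integral of $F$ ([4], [16]). We denote its mean by $m(\varphi)$.

We follow the plan of Bramson and Kalikow [3], in which a weak bias decides a long average and the average controls a stronger bias. The difficulty is that for $\theta<1/2$ the past cannot in general be read from $x_n$. We shall store the average in the phases $\xi\beta^kx_n$. The frequencies come from the next lemma, which draws on Erdős's use of almost integral geometric progressions and on the usual proof that homoclinic points are countable.

**Lemma 6.1.** *There is a sequence $(t_k)_{k\in\mathbb Z}$ of reals modulo 1 such that:*

(i) *along some sequence of reals $\xi$, we have $\xi\theta\beta^k\to t_k$ modulo 1 for every $k$;*

(ii) *$\|t_k\|\to0$ geometrically as $k\to+\infty$;*

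(iii) *the negative $k$ with $\|t_k\|\ge1/4$ form an infinite set with bounded gaps;*

(iv) *none of the sequences $t_k+t_{k+n}$ $(n\ge0)$, $t_k-t_{k+n}$ $(n\ge1)$ tends to 0 as $k\to-\infty$.*

Proof: Let $f(z)=\sum f_iz^i$ be the primitive integer minimal polynomial of $\beta$, or $z-2$ if $\beta$ is transcendental. By Kronecker's theorem and Gauss's lemma, every solution modulo 1 of the recurrence $\sum_if_it_{k+i}=0$ satisfies (i). We first find uncountably many solutions satisfying (ii) and (iii).

If $|f_0|\ge2$, put $t_k=0$ for $k\ge0$ and solve backwards. There are $|f_0|$ equally spaced choices at each step. At even $k$ take one with $\|t_k\|\ge1/4$, and at odd $k$ choose freely.

If $|f_0|=1$, then $f$ has a root $z$ with $0<|z|<1$. Put $y_k=\operatorname{Re}z^k$. Of any two consecutive indices, at least one has $|y_k|$ comparable to $|z|^k$. So there are $k_i\to-\infty$ with bounded gaps and $|y_{k_{i+1}}|\ge10|y_{k_i}|>0$. Nested intervals give a Cantor set of numbers $a$ with $\|ay_{k_i}\|\ge1/4$ for all $i$. Take $t_k=ay_k$.

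Only countably many of these solutions violate (iv). Indeed $1\pm z^n$ is prime to $f$, so some integer $M\ne0$ is a combination of the two over $\mathbb Z[z]$. A violation thus makes $Mt_k\to0$ in both directions. Lift $Mt$ to a real sequence tending to 0. Applying the recurrence gives a finitely supported integer sequence. This determines the lift, since no non-zero real solution of the recurrence tends to 0 in both directions.

Finally, $Mt$ determines $t$. The difference of two candidates is killed by $M$, and by (ii) it vanishes for large $k$. If it were not zero, a multiple of it would have prime order and a last non-zero term. This contradicts the recurrence modulo that prime, because $f$ is primitive. Q.E.D.

Write $\|F\|_L=\sup|F|+\operatorname{Lip}F$.

**Lemma 6.2.** *Let $\varphi$ range over functions with a common Lipschitz bound and values in a fixed compact subinterval of $(0,1)$. The products $U_{s_1}\cdots U_{s_n}$ are uniformly bounded in $\|\cdot\|_L$. For $a,\varepsilon>0$ there is a $J$ such that their norm is at most $\varepsilon$ whenever at least $J$ of the $s_i$ have $\|s_i\|\ge a$.*

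Proof: We have $\sup|U_sF|\le\sup|F|$ and
$$\operatorname{Lip}U_sF\le\lambda\operatorname{Lip}F+2\operatorname{Lip}\varphi\,\sup|F|.$$
This proves boundedness. By setting aside a fixed number of the leftmost factors, it also reduces the second claim to a bound on the supremum of
$$U_{s_1}\cdots U_{s_n}F(x)=E_x\Big[e\Big(\sum s_i\omega_i\Big)F(x_n)\Big].$$

Choose $I$ indices with $\|s_i\|\ge a$, at distance at least $G$ from each other and from $n$. Condition on the remaining $\omega_i$. Changing $\omega_i$ changes $x_{i+l}$ by $\theta\lambda^l$. Hence the log-odds of a chosen $\omega_i$, given all the others, are bounded, and they vary by $O(\lambda^G)$ with the other chosen ones. The conditional law is therefore within $O(I\lambda^G)$ of a product law with marginals bounded away from 0 and 1. Also $F(x_n)$ varies by $O(\lambda^G)\|F\|_L$.

The expectation thus has modulus at most $((1-a')^I+O(I\lambda^G))\|F\|_L$, where $a'>0$ does not depend on $I$ or $G$. Take $I$ large, and then $G$. Q.E.D.

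**Lemma 6.3.** *Let $\varphi_0,\varphi_1$ be Lipschitz with values in an open interval $J\subseteq(0,1)$, and let $\varepsilon>0$. There are Lipschitz $\varphi_0',\varphi_1'$ with values in $J$ such that, for $i=0,1$,*
$$\sup|\varphi_1'-\varphi_0'|\le\varepsilon,\qquad\sup|\varphi_i'-\varphi_i|\le\sup|\varphi_1-\varphi_0|+\varepsilon,\qquad|m(\varphi_i')-m(\varphi_i)|\le\varepsilon.$$

Proof: For $c\in[0,1]$ use the chain and operators belonging to $\varphi_c=(1-c)\varphi_0+c\varphi_1$. Define
$$\Gamma_k(x)=E_x\,e\Big(\sum_{i\ge1}t_{k+i}\omega_i\Big),\qquad\Delta_k(x)=e(t_k)\Gamma_k(\lambda x+\theta)-\Gamma_k(\lambda x).$$
Then $\Gamma_{k-1}=U_{t_k}\Gamma_k$. By Lemmas 6.1 and 6.2 these functions are uniformly Lipschitz in $x$, and there is a $\zeta<1$ such that $\Gamma_k-1$, $\Gamma_{-k}$, $\Delta_{\pm k}$ and $\|t_k\|$ are $O(\zeta^k)$ for $k\ge0$. Each $\Gamma_k$ is also Lipschitz in $c$, since the chains for $c$ and $c'$ can be made to agree for $i$ steps except with probability $i|c-c'|$.

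For an integer $l$, and $\xi$ from Lemma 6.1, put
$$Y_c(x)=\operatorname{Re}\sum_{-l<k\le l}\Gamma_k(x)e(\xi\beta^kx),\qquad\psi_c(x)=\operatorname{Re}\sum_{-l<k\le l}\Delta_k(x)e(\xi\beta^{k-1}x),$$
and $z(x)=\operatorname{Re}e(\xi\beta^lx)$. We have $|\psi_c|\le C_0$, independently of $c,l,\xi$. Let $o(1)$ denote terms that vanish, uniformly in $x$ and $c$, along the sequence of $\xi$ when all other parameters are fixed. Direct calculation gives

$$Y_c(\lambda x+\theta)-Y_c(\lambda x)=\psi_c(x)+o(1),\qquad Y_c-UY_c=z+O(\zeta^l)+o(1).\tag{3}$$

*A lower bound.* We claim that there are $b>0$, $L$ and $l_0$ such that for $l\ge l_0$,

$$U^L(\psi_c^2)\ge4b-o(1).\tag{4}$$

Since $\Gamma_{k-1}(0)-\Gamma_k(0)=\varphi_c(0)\Delta_k(0)$, we have $\sum_k|\Delta_k(0)|\ge1$. By the geometric and Lipschitz bounds, $\sum_k|\Delta_k|^2$ is bounded below on a fixed neighborhood of 0. A fixed run of zeros leads into this neighborhood. Hence $U^L(\sum_k|\Delta_k|^2)\ge12b$ for some $b>0$ and all large $L$.

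Choose $l_0$ so that cutting the sums to $-l_0<k\le l_0$ changes $\psi_c^2-\frac12\sum_k|\Delta_k|^2$ by at most $b$. After cutting, this difference is the real part of a finite sum of terms $F(x)e(\xi(\beta^k\pm\beta^{k'})x)$, with $\beta^k\pm\beta^{k'}\ne0$ and $\|F\|_L$ bounded. The image of such a term under $U^L$ has modulus
$$|U_{s_1}\cdots U_{s_L}F|+o(1),\qquad s_i=t_{k+i-L}\pm t_{k'+i-L}.$$
By Lemmas 6.1(iv) and 6.2, these terms total at most $b+o(1)$ when $L$ is large. This proves (4).

*The new schedules.* We choose in turn a small $\eta>0$, a large $l$, a large $K$, and $\xi$ far along its sequence. Put
$$M(x)=\frac1K\sum_{k=1}^K\operatorname{Re}e(\xi\beta^{l+k}x).$$
Let $c(x)$ be the point of $[0,1]$ nearest to $\frac12+M(x)/(2\eta b)$, and define
$$\varphi_1'(x)=\varphi_{c(x)}(x)+\eta\psi_{c(x)}(x),\qquad\varphi_0'(x)=\varphi_{c(x)}(x)-\eta\psi_{c(x)}(x).$$
These are Lipschitz. For small $\eta$ they take values in $J$ and satisfy the first two inequalities of the lemma. We also require $L\eta C_0^3\le b$.

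*Their means.* Consider the stationary chain for $\varphi_1'$, and put $c_n=c(x_n)$. Modulo 1,
$$\xi\beta^kx_{n+1}=\xi\beta^{k-1}x_n+t_k\omega_{n+1}+o(1).$$
It follows that, for $\xi$ far enough along,

$$M(x_K)=\frac1K\sum_{0\le n<K}z(x_n)+O(\zeta^l)+o(1),\qquad|c_{n+1}-c_n|=O(1/K).\tag{5}$$

Constants in $O(1/K)$ may depend on $\eta$ and $l$, but those in $O(\zeta^l)$ do not. None depends on $K$ or $\xi$.

Write $E_n$ for expectation given the chain up to time $n$. By (3),
$$z(x_n)=Y_{c_n}(x_n)-E_nY_{c_n}(x_{n+1})+\eta\psi_{c_n}(x_n)^2+O(\zeta^l)+o(1).$$
By (5) and telescoping, the average over $n<K$ of the first two terms is $O(1/K)$ plus an average of bounded martingale differences.

During the $L$ steps after time $n$, the transition probabilities differ from those of $\varphi_{c_n}$ by at most $\eta C_0+O(1/K)$. Hence (4) gives
$$E_n\psi_{c_{n+L}}(x_{n+L})^2\ge3b-O(1/K)-o(1).$$
The differences between these squares and their conditional expectations are bounded, and are uncorrelated at distance $L$ or more. By Chebyshev's inequality and (5), with probability tending to 1 as $K\to\infty$,
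$$M(x_K)\ge2\eta b-O(\zeta^l)\ge\eta b,$$
and then $c(x_K)=1$. Thus for large $K$ the stationary distribution $\mu'$ satisfies $\int|\varphi_1'-\varphi_1|\,d\mu'\le2\eta C_0$.

Let $U$ belong to $\varphi_1$, and let $F(x)=x$. Before choosing $\eta$, fix $n$ with $\sup|U^nF-m(\varphi_1)|\le\varepsilon/2$. By stationarity, $|\int(U^iF-U^{i+1}F)\,d\mu'|\le2\eta C_0$ for each $i$. Therefore
$$|m(\varphi_1')-m(\varphi_1)|\le\varepsilon/2+2n\eta C_0\le\varepsilon$$
for small $\eta$. For $\varphi_0'$ the same argument gives $M(x_K)\le-\eta b$ with high probability, and the corresponding bound. Q.E.D.

**Theorem 6.4.** *For every $\theta\in(0,1)$ and every open interval $J\subseteq(0,1)$, there is a continuous $\varphi:[0,1]\to J$ with two stationary linear models whose mean response probabilities differ.*

Proof: Shrinking $J$, we need only obtain values in its closure. Start with constant functions $a<b$ in $J$, whose stationary means are $a$ and $b$. Apply Lemma 6.3 repeatedly, with errors of total less than $(b-a)/3$. The two resulting sequences converge uniformly to the same continuous $\varphi$. Weak limit points of their stationary distributions are stationary for $\varphi$, and their means differ by at least $(b-a)/3$. Q.E.D.

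## REFERENCES

[1] Alexander, J. C. and Zagier, D. The entropy of a certain infinitely convolved Bernoulli measure. *J. London Math. Soc.*, 1991, 44, 121-134.

[2] Berger, N., Conache, D., Johansson, A. and Öberg, A. Doeblin measures: uniqueness and mixing properties. arXiv:2303.13891, 2023.

[3] Bramson, M. and Kalikow, S. Nonuniqueness in g-functions. *Israel J. Math.*, 1993, 84, 153-160.

[4] Doeblin, W. and Fortet, R. Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France*, 1937, 65, 132-148.

[5] Estes, W. K. and Suppes, P. Foundations of statistical learning theory, I. The linear model for simple learning. Technical Report No. 16, Stanford University, 1957.

[6] Feng, D.-J. and Hu, H. Dimension theory of iterated function systems. *Comm. Pure Appl. Math.*, 2009, 62, 1435-1500.

[7] Ferreira, R. F., Gallo, S. and Paccaut, F. Non-regular g-measures and variable length memory chains. arXiv:1907.02442, 2019.

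[8] Gallo, S. and Paccaut, F. On non-regular g-measures. *Nonlinearity*, 2013, 26, 763-776.

[9] Jacod, J. and Shiryaev, A. N. *Limit theorems for stochastic processes.* Berlin: Springer, 1987.

[10] Johansson, A. and Öberg, A. Square summability of variations of g-functions and uniqueness of g-measures. *Math. Res. Lett.*, 2003, 10, 587-601.

[11] Jordan, T. and Rapaport, A. Dimension of ergodic measures projected onto self-similar sets with overlaps. arXiv:1908.00271, 2019.

[12] Karlin, S. Some random walks arising in learning models, I. *Pacific J. Math.*, 1953, 3, 725-756.

[13] Kittle, S. and Kogler, C. The exact overlaps conjecture for self-similar measures on the real line. arXiv:2610.10511, 2026.

[14] Krieger, W. On unique ergodicity. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, 1972, 2, 327-346.

[15] Lamperti, J. and Suppes, P. Chains of infinite order and their application to learning theory. *Pacific J. Math.*, 1959, 9, 739-754.

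[16] Norman, M. F. *Markov processes and learning models.* New York: Academic Press, 1972.

[17] OpenAI. The entropy-rate dimension formula for self-similar measures on the line. Preprint, github.com/openai/math, 2026.

[18] Schreiber, S. J. On growth rates of subadditive functions for semiflows. *J. Differential Equations*, 1998, 148, 334-350.

[19] Shmerkin, P. On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Ann. of Math.*, 2019, 189, 319-391.

[20] Stenflo, Ö. A note on a theorem of Karlin. *Statist. Probab. Lett.*, 2001, 54, 183-187.
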